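# The Privacy Cost of Invariant Statistics: A Water-Filling Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical agencies publish exact statistics, called invariants, next to differentially private outputs. Semi-differential privacy (Semi-DP) assesses such a release by comparing nearby databases that share the invariant. We determine what this comparison guarantees to a person, for arbitrary invariants. Suppose the invariant takes at most $e^b$ values, and databases at distance at most $2k$ with the same invariant are $\epsilon_k$-indistinguishable. Against every prior with independent records, the joint release protects each person at level $(\lambda,\delta)$ with
$$\delta=\exp\Big(b-\sum_{k\ge1}(\lambda-\epsilon_k)_+\Big),$$
apart from an excess whose total over the population is bounded independently of the population size. We prove nearly matching lower bounds. To leading order, $\epsilon$-Semi-DP at radius $a$ has privacy loss $\epsilon+2b/a$. An $\epsilon$-DP mechanism chosen after the invariant has worst-case loss of order $\epsilon b$ when $\epsilon b$ is small, and asymptotically $2\sqrt{\epsilon b}$ when it is large. The cost $b$ adds across invariants and also accounts for side information.

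## 1. Introduction

Differential privacy (DP) (Dwork et al., 2006) is a condition on pairs of databases, and its value comes from what it implies about people. An adversary who regards the records as independent learns little about any one of them. Invariants break this implication, because conditioning on an exact statistic makes the records dependent (Kifer and Machanavajjhala, 2011). The issue arises in the 2020 US Census, which published several counts exactly and deferred the question of how they change the meaning of its guarantee (Abowd et al., 2022).

Cho and Awan (2024), building on Awan and Vadhan (2023), developed Semi-DP for this setting. It requires indistinguishability between databases that have the same invariant value $t$ and lie within a radius $a(t)$. The invariant may be any function of the data. They leave two problems open. One is to quantify the risk from an adversary who combines the invariant with side information. The other is to update the guarantee as further invariants are published.

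Both problems lead to the same question: *what does indistinguishability among conforming databases guarantee to a person, once the invariant is public too?* No general guarantee can cover everyone, since the invariant may simply be somebody's record. We show that there is a guarantee for all but a bounded number of people. It depends on the invariant only through its length, and we determine it.

### 1.1 Related Literature

Frameworks for privacy relative to an exact release include Ashmead et al. (2019), Ligett et al. (2020), Gong and Meng (2020), Gao et al. (2022), Seeman et al. (2022) and Bailie et al. (2025). Lafferty and Roy (2026) design mechanisms for linear invariants, and Kifer et al. (2022) study the semantics of the Census noise. We ask what a condition imposed given the invariant implies for the whole release.

Our criterion belongs to the Pufferfish family (Kifer and Machanavajjhala, 2014; He et al., 2014). Like noiseless privacy (Bhaskar et al., 2011; Desfontaines et al., 2019), it uses the adversary's uncertainty about the other records. Guarantees in that literature cover every person and depend on the structure of the statistic or the prior. Allowing a bounded total excess lets us treat all invariants and all independent priors.

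The closest techniques come from generalization theory.

- Max-information bounds control a short exact release followed by one pure DP mechanism (Dwork et al., 2015). Rogers et al. (2016) use a linear code to show that this can fail for approximate DP.
- Bounds for uniformly stable algorithms (Feldman and Vondrák, 2019; Bousquet et al., 2020) can be applied to $\epsilon$-DP mechanisms in our setting. They give an average total variation bound of order $\epsilon b\log n+\sqrt{b/n}$.
- We recall that Nguyen-Cung and Nguyen (2026) remove that logarithm. The fixed-point count in Appendix A.3 adapts their argument as we remember it, and we claim neither the device nor the total variation bound.
- Dwork and Feldman (2018) prove a multiplicative generalization bound for private prediction, with factor $\exp(2\sqrt{\epsilon\log(1/\beta)})$ at failure probability $\beta$. It anticipates the exponent in Corollary 10(a).

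These results concern mechanisms that are stable on the whole dataspace. A Semi-DP mechanism need not be the restriction of any such mechanism with comparable parameters.

### 1.2 Our Contributions

- **An individual guarantee for every invariant.** Theorem 4 converts Semi-DP parameters, pure or approximate, into a guarantee for the joint release. The exceptional people are determined before the mechanism is chosen. Everyone else is protected even against a mechanism designed to target them.
- **Optimality.** Theorem 9 shows that the formula in the abstract is exact for Semi-DP at an even radius, up to a factor polynomial in the radius. For general parameters it is sharp to leading order for large losses. Theorems 7 and 9 also determine small losses up to a universal constant.
- **Accounting and calibration.** Proposition 8 gives additive rules for further invariants and for side information. Corollary 6 gives a radius at which Semi-DP delivers its nominal guarantee.

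### 1.3 Paper Organization

Section 2 gives the definitions. Section 3 states the guarantees, and Section 4 the lower bounds. Section 5 treats DP mechanisms and count statistics, and Section 6 concludes. Proofs are in Appendix A.

## 2. Preliminaries on Semi-Differential Privacy

### 2.1 Adjacency and Distance Profiles

The dataspace is $\mathcal X^n$, where $\mathcal X$ is finite, with Hamming distance $d$. An *invariant* is a function $T$ on $\mathcal X^n$ with at most $e^b$ values. We call $b$ its *cost* and write $\mathcal D_t=\{x:T(x)=t\}$. Logarithms are natural.

A mechanism $M$ is *$(\epsilon,\delta)$-Semi-DP at radius $a$* if
$$\mathbb P(M(x)\in O)\le e^\epsilon\,\mathbb P(M(x')\in O)+\delta$$
for all events $O$ and all $x,x'$ with $T(x)=T(x')$ and $d(x,x')\le a$. In the notation of Cho and Awan (2024), this is $(\mathcal D_t,A_a,f_{\epsilon,\delta})$-DP for every $t$. A mechanism usually satisfies such a condition at several radii.

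**Definition 1** (Distance profile). A mechanism has *profile* $(\epsilon_k,\delta_k)_{k\ge1}$ if it is $(\epsilon_k,\delta_k)$-Semi-DP at radius $2k$ for every $k$. The value $\epsilon_k=\infty$ imposes no condition. A profile is *pure* if all $\delta_k$ are zero and $\epsilon_k\in[0,\infty]$ is nondecreasing with limit $\infty$.

Pure $\epsilon$-Semi-DP at radius $2r$ is the *step profile*, with $\epsilon_k=\epsilon$ for $k\le r$ and $\epsilon_k=\infty$ otherwise. A curator who observes $t$ and then selects an $\epsilon$-DP mechanism obtains the *linear profile* $\epsilon_k=2k\epsilon$, by group privacy.

### 2.2 Individual Privacy via Hypothesis Testing

Let $X\sim P=P_1\times\cdots\times P_n$. The factors are arbitrary, so the adversary may know some records exactly and have different partial knowledge of each other record. Let $X_i'\sim P_i$ be an independent decoy. The adversary is shown $X_i$ and $X_i'$ and must decide which one is in the database.

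**Definition 2** (Individual risk). Fix $P$, $T$ and a profile. The *risk* of person $i$ at level $\lambda\ge0$ is
$$\Delta_i(\lambda)=\sup_{M,O}\Big\{\mathbb P\big((X_i,X_i',T(X),M(X))\in O\big)-e^\lambda\,\mathbb P\big((X_i',X_i,T(X),M(X))\in O\big)\Big\},$$
where $M$ ranges over all mechanisms with the given profile and $O$ over all events.

Thus any test between the true record and the decoy has power at most $e^\lambda\alpha+\Delta_i(\lambda)$ at level $\alpha$. Likewise, an attempt to reconstruct $X_i$ succeeds with probability at most $\Delta_i(\lambda)$ plus $e^\lambda$ times the best success probability under the prior.

The risk includes what $T$ itself reveals. The supremum is taken separately for each person, so $\Delta_i$ describes what the privacy parameters alone promise to person $i$.

## 3. Individual Guarantees under Semi-DP

### 3.1 Limitations of the Semi-Adjacent Parameter

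The radius $a(t)$ of Cho and Awan (2024) is the least one at which any two feasible values of a record are realized by *some* adjacent pair in $\mathcal D_t$. That pair may be far from the actual data.

**Example 3.** Let the records be bits, let $n\ge4$, and write $|x|=\sum_i x_i$. Set $T(x)=1$ if $|x|$ is odd and at least 3, and $T(x)=0$ otherwise. The set $\mathcal D_0$ contains the zero vector and every unit vector, so $a(0)=1$.

Let $M$ output $x$ when $T(x)=0$ and $|x|\ge4$, and a blank otherwise. Two distinct adjacent databases in $\mathcal D_0$ both have weight at most 2, and $M$ is constant on $\mathcal D_1$. Hence $M$ is $0$-Semi-DP at radius $a(t)$ for both values of $t$. Under the uniform prior it publishes the entire database with probability tending to $1/2$.

### 3.2 The Water-Filling Law

Our main theorem allows the cost of the invariant to be spread over the distances $2,4,\dots,2r$ in any proportions.

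**Theorem 4.** *Fix a product prior, an invariant of cost $b$, and a profile $(\epsilon_k,\delta_k)$. Choose $r\ge1$ with $\epsilon_1,\dots,\epsilon_r$ finite, and any $g_1,\dots,g_r\ge0$. Put*
$$\lambda=\max_{k\le r}(\epsilon_k+g_k),\qquad \delta=e^{\,b-\sum_k g_k}+\max_{k\le r}e^{g_k}\delta_k,\qquad u=\max_{k\le r}k(1+e^{g_k}).$$
*Then*
$$\sum_{i=1}^n\big(\Delta_i(\lambda)-\delta\big)_+\le u.\tag{1}$$

We call $u$ the *excess*. By (1), the average risk is at most $\delta+u/n$, and at most $u/\delta$ people have risk above $2\delta$. The numbers $\lambda,\delta,u$ do not depend on $n$, the alphabet, the prior, or the form of $T$.

The proof is a volume argument. Consider the databases on which the attacks against many people succeed. The tests used in those attacks identify directions in which this set expands, and Semi-DP keeps these directions consistent between nearby points of the set. Its $k$th neighborhood is therefore larger than the preceding one by a factor $e^{g_k}$, in a suitable weighted sense. The neighborhoods must fit inside the dataspace, so the set is small.

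For a pure profile, $\delta$ is minimized by raising every $\epsilon_k<\lambda$ to the common level $\lambda$. Define
$$W(\lambda)=\sum_{k\ge1}(\lambda-\epsilon_k)_+.$$

**Corollary 5** (Water-filling law). *For a pure profile and $\lambda>\epsilon_1$, inequality (1) holds with*
$$\delta=e^{\,b-W(\lambda)},\qquad u=\#\{k:\epsilon_k<\lambda\}\cdot(1+e^{\lambda-\epsilon_1}).$$

Taking all $g_k$ equal gives the guarantee of Semi-DP at a single radius.

**Corollary 6.** *For $(\epsilon,\delta_0)$-Semi-DP at radius $2r$ and every $\eta\ge0$,*
$$\sum_{i=1}^n\big(\Delta_i(\epsilon+\eta)-e^\eta\delta_0-e^{\,b-r\eta}\big)_+\le r(1+e^\eta).$$

A curator who accepts slack $(\eta,\delta)$ can therefore use the radius
$$a=2\left\lceil\frac{b+\log(1/\delta)}{\eta}\right\rceil.\tag{2}$$
This choice requires no knowledge of the prior or of the geometry of $\mathcal D_t$. The Gaussian and $K$-norm mechanisms of Cho and Awan (2024) can be run with it in place of $a(t)$. For instance, with any 32-bit invariant, $\epsilon$-Semi-DP at radius 144 gives level $(\epsilon+\tfrac12,10^{-6})$ with excess at most 191.

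**Remark.** The exponential term in the excess is necessary. Take $n=2^s-1$ uniform bits, and let $T$ be the syndrome of a BCH code of distance at least $2r+1$. This invariant has cost $b=r\log(n+1)$. Publishing the database is $0$-Semi-DP at radius $2r$, and it gives risk $1/2$ to each of $e^{b/r}-1$ people.

### 3.3 The High-Privacy Regime

Small losses obey a different law. For a pure profile and $B>0$, define
$$\kappa(B)=\max_{k\ge1}\ \min\{\epsilon_k,1\}\cdot\min\{B/k,1\}.$$
The second factor measures how much can be encoded about each person in a signal that is constant over distance $2k$. The first measures how much of that signal the mechanism may pass on.

**Theorem 7.** *Fix a product prior, an invariant of cost $b$, and a pure profile. Let $B\ge3$ and $0<\lambda\le1$ satisfy $\lambda\ge400\,\kappa(B)$. Then (1) holds with $\delta=e^{b-B}$ and $u=40B/\lambda$.*

### 3.4 Composition and Side Information

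**Proposition 8.**

*(a) Let $T_1,\dots,T_m$ be fixed invariants with costs $b_1,\dots,b_m$. Suppose $M_j$ has profile $(\epsilon_k^j,\delta_k^j)$ with respect to $T_j$, for every value of the earlier mechanisms' outputs. Then the composed mechanism has profile $(\sum_j\epsilon^j_k,\sum_j\delta^j_k)$ with respect to $(T_1,\dots,T_m)$, which has cost $\sum_jb_j$.*

*(b) In Definition 2, let $X$ have any law $\mu$ that is absolutely continuous with respect to $P$, keeping $X_i'\sim P_i$. Then Theorems 4 and 7 hold with*
$$b=\log\sum_t c_t,\qquad c_t=\max_{x\in\mathcal D_t}\frac{\mu(x)}{P(x)},$$
*where $0/0=0$.*

Part (a) gives a sequential accounting rule: add the costs and add the profiles. Together, the two parts price side information as follows.

- **Knowledge about individuals is free.** If the pairs (record, side information) are independent across people, conditioning on the side information leaves a product prior.
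- **Knowledge about the database costs its length.** Any further function of the database with $e^{b'}$ values adds $b'$.
- **Correlation has a bounded price.** A prior $\mu\le e^{b'}P$ adds $b'$, with risk measured against decoys from $P$.
- **A published value costs its surprisal.** Taking $\mu=P(\cdot\mid T=t)$ gives a guarantee conditional on $t$, with $b=\log(1/P(T=t))$.

## 4. Optimality of the Guarantees

Write $\overline\Delta(\lambda)=n^{-1}\sum_i\Delta_i(\lambda)$ and $\delta^*(\lambda)=\min\{1,e^{b-W(\lambda)}\}$. For a pure profile, Corollary 5 gives
$$\overline\Delta(\lambda)\le\delta^*(\lambda)+O(1/n).$$
The following bounds hold for every $n$, so the excess cannot absorb them.

**Theorem 9.** *Let $b\ge\log4$, and let $P$ be uniform on $\{0,1\}^n$. In each case below there is an invariant of cost $b$ for which the stated inequality holds.*

*(a) For every pure profile and $\lambda\ge9$,*
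$$\overline\Delta\big(\lambda-3\sqrt\lambda\big)\ge\frac{2^{-\sqrt\lambda}}{200}\,\delta^*(\lambda).$$

*(b) For $\epsilon$-Semi-DP at radius $2r$ and every $\lambda\ge\epsilon$,*
$$\overline\Delta(\lambda)\ge\frac{\delta^*(\lambda)}{3200\,r^2}.$$
*When $\epsilon=0$, a single mechanism serves for all people.*

*(c) For every pure profile and $B\ge b$,*
$$\overline\Delta\big(\kappa(B)/16\big)\ge\frac{\kappa(B)}{1300}\,e^{b-B}.$$

*For the linear profile, the mechanisms in (a) and (c) can be taken to be $\epsilon$-DP on the whole dataspace for each fixed $t$.*

By part (b), the worst-case average risk of $\epsilon$-Semi-DP at even radius $a$, in a large population, is
$$\min\big\{1,\ e^{\,b-a(\lambda-\epsilon)/2}\big\}$$
up to a factor $O(a^2)$. The bound begins to decay at $\lambda=\epsilon+2b/a$. In particular, the leading constant 2 in (2) cannot be lowered.

Part (a) shows that the water level is the correct loss up to a term of order $\sqrt\lambda$. Part (c) shows that $\kappa$ is the correct loss up to a constant when it is small. Both comparisons allow the displayed prefactors in $\delta$.

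All three bounds use one construction. A noisy copy of the database can be sampled by a race among all possible copies. With probability $e^{-b}$ the winner leads by a margin of $b$ on the logarithmic scale, and then it also wins for nearby databases. Among $e^b$ independent races, one is likely to have such a margin. The invariant names that race, and the noisy copy becomes locally constant on $\mathcal D_t$.

## 5. Application to DP Mechanisms and Count Statistics

### 5.1 Mechanisms Chosen After the Invariant

**Corollary 10.** *Suppose the curator observes an invariant of cost $b$ and then runs an $\epsilon$-DP mechanism, where $\epsilon>0$. Let $\delta\in(0,1)$ and $B=b+\log(1/\delta)\ge3$. Then (1) holds in each of these cases:*

*(a) $\lambda=2\epsilon+2\sqrt{\epsilon B}$ and $u=\lambda(1+e^\lambda)/(2\epsilon)$;*

*(b) $\lambda=2\epsilon\lceil B\rceil+1$ and $u=4\lceil B\rceil$;*

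*(c) $\lambda=800\,\epsilon B$ and $u=1/(20\epsilon)$, provided that $\lambda\le1$.*

*The coefficient of $\sqrt{\epsilon B}$ in (a) and the order $\epsilon B$ in (c) cannot be improved.*

Theorem 4 also covers $\rho$-zero-concentrated DP (zCDP). By Bun and Steinke (2016), such a mechanism has profile $\epsilon_k=4k^2\rho+4k\sqrt{\rho\log(1/\delta_k)}$ for any choice of $\delta_k\in(0,1)$.

The lower bounds use the freedom to choose the mechanism after seeing $t$. The next statement shows that this freedom has a price.

**Proposition 11.** *Let $X$ have a product law and let $T$ have cost $b$. Let $M_1,\dots,M_n$ be $\rho$-zCDP on the whole dataspace, and chosen without reference to the value of $T$. For every integer $1\le k\le n$,*
$$\frac1n\sum_{i=1}^n I\big(X_i;\,T(X),M_i(X)\big)\le k\rho+\frac bk.$$

Take $\epsilon=1/b$, so that $\rho=1/(2b^2)$, and let $n$ be large. Mechanisms fixed in advance then reveal $O(b^{-1/2})$ nats about the average target. By Theorem 9(c) and Pinsker's inequality, mechanisms tailored to the invariant can reveal a constant amount at the same $\epsilon$.

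### 5.2 Count Statistics

An invariant made of $q$ counts has cost $q\log(n+1)$. The dependence on $n$ can be removed.

**Corollary 12.** *Let $T(x)=\sum_i\tau_i(x_i)$ with $\tau_i:\mathcal X\to\{0,1\}^q$. Let $\eta,\delta\in(0,1]$, and let the integer $r\ge1$ satisfy*
$$\eta r\ge(q+1)\log(6r/\delta).$$
*Under $\epsilon$-Semi-DP at radius $2r$ and any product prior, fewer than $4r/\delta$ people have $\Delta_i(\epsilon+\eta)>2\delta$.*

A radius of order $(q/\eta)\log(2q/(\eta\delta))$ therefore suffices at every population size, however the counts overlap. This covers margins of any order in a contingency table, as well as the state totals of the Census.

## 6. Conclusion and Discussion

Semi-DP has an individual-level meaning for every invariant, provided its radius is large compared with the invariant's length. The water-filling law quantifies that meaning, and it gives one currency for invariants and side information.

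The guarantee is relative to a prior and allows a bounded excess, which cannot be avoided. It is useful only when the cost is small compared with the population, so it does not address invariants published for every census block. At the privacy budget used in the 2020 Census, it gives no small numerical bound even for the state totals.

Two questions remain. Our lower bounds use invariants built for the purpose, and particular invariants may admit smaller radii. The sharp law for mechanisms fixed before the invariant is also open, and Proposition 11 shows that it differs from the one found here.

## Appendix A. Proofs

### A.1 Reduction to the Cube and Proof of Proposition 8

We use the two-copy symmetrization familiar from generalization theory (see Steinke and Zakynthinou, 2020).

A *test system* consists of a set $S\subseteq[n]$ of size $N$, a set $F\subseteq\{\pm1\}^n$, and functions $\phi_i^{+},\phi_i^-:F\to[0,1]$. The functions vanish for $i\notin S$ and satisfy
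$$\phi_i^s(\sigma)\le e^{\epsilon_k}\phi_i^s(\tau)+\delta_k\qquad\text{for }\sigma,\tau\in F\text{ with }d(\sigma,\tau)\le2k,\tag{3}$$
whenever $\epsilon_k$ is finite. Put
$$\Phi_+(\sigma)=\sum_i\phi_i^{\sigma_i}(\sigma),\qquad\Phi_-(\sigma)=\sum_i\phi_i^{-\sigma_i}(\sigma).$$
Given $\lambda,\gamma,u\ge0$, let
$$E=\{\sigma\in F:\Phi_+(\sigma)>e^\lambda\Phi_-(\sigma)+N\gamma+u\}.$$

**Lemma 13.** *Suppose every test system satisfies $2^{-n}\sum_{\sigma\in E}\Phi_+(\sigma)\le N\beta$. Then, in the setting of Proposition 8(b), inequality (1) holds with $\delta=\gamma+e^b\beta$.*

*Proof.* Fix $S$, and fix a mechanism $M_i$ and an event $O_i$ for each $i\in S$. Let
$$h_i(v,v',x)=\mathbb P\big((v,v',T(x),M_i(x))\in O_i\big).$$
Define
$$H_+=\sum_{i\in S}h_i(X_i,X_i',X),\qquad H_-=\sum_{i\in S}h_i(X_i',X_i,X),$$
and let $\mathcal E$ be the event $H_+>e^\lambda H_-+N\gamma+u$. The sum over $i\in S$ of the differences in Definition 2 is
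$$\mathbb E_{\mu\times P}[H_+-e^\lambda H_-]\le N\gamma+u+\sum_tc_t\,\mathbb E_{P\times P}\big[H_+\mathbf 1_{\mathcal E}\mathbf 1_{T(X)=t}\big].\tag{4}$$

To generate $(X,X')\sim P\times P$, draw independent $Y^+,Y^-\sim P$ and a uniform $\sigma\in\{\pm1\}^n$. Then set $X_i=Y_i^{\sigma_i}$ and $X_i'=Y_i^{-\sigma_i}$.

Fix $Y^\pm$ and $t$. Let $F=\{\sigma:T(X(\sigma))=t\}$ and $\phi_i^s(\sigma)=h_i(Y_i^s,Y_i^{-s},X(\sigma))$ for $i\in S$. Since $d(X(\sigma),X(\tau))\le d(\sigma,\tau)$, this is a test system, and $\Phi_\pm=H_\pm$ on $F$. Each expectation on the right of (4) is therefore at most $N\beta$.

Taking suprema over the $M_i$ and $O_i$ gives $\sum_{i\in S}\Delta_i(\lambda)\le u+N\delta$. Now choose $S=\{i:\Delta_i(\lambda)>\delta\}$. ∎

When $\mu=P$, every $c_t$ is at most 1, so the lemma covers the basic setting. Theorems 4 and 7 are proved through Lemma 13, which establishes Proposition 8(b).

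For Proposition 8(a), two databases that agree on $(T_1,\dots,T_m)$ agree on each $T_j$. Basic composition applied to such a pair gives the summed profile. The numbers of values of the invariants multiply, so their costs add. ∎

### A.2 Proof of Theorem 4

Fix a test system and take $\gamma=\max_{k\le r}e^{g_k}\delta_k$. We may assume $E$ is nonempty. For each $y\in\{\pm1\}^n$, choose a nearest point $\hat y\in E$. Define
$$V_k=\sum_{y:\,d(y,E)\le k}\big(\Phi_+(\hat y)-k\big),\qquad 0\le k\le r.$$
We claim that
$$e^{g_k}V_{k-1}\le V_k\qquad(1\le k\le r).\tag{5}$$

Let each $y$ with $d(y,E)\le k-1$ send, for every $i\in S$, the mass $\phi_i^{y_i}(\hat y)$ to its neighbor across coordinate $i$.

*Mass sent.* The points $y$ and $\hat y$ differ in at most $k-1$ coordinates, and every $\phi_i^s$ lies in $[0,1]$. So $y$ sends at least $\Phi_+(\hat y)-(k-1)$. The total mass sent is at least $V_{k-1}$.

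*Mass received.* A receiver $z$ has $d(z,E)\le k$. If it receives from $y$ across coordinate $i$, then $y_i=-z_i$ and
$$d(\hat y,\hat z)\le(k-1)+1+k=2k.$$
When $z_i=\hat z_i$, condition (3) bounds the amount by $e^{\epsilon_k}\phi_i^{-\hat z_i}(\hat z)+\delta_k$. There are at most $k$ other coordinates, and each brings at most 1. So $z$ receives at most $e^{\epsilon_k}\Phi_-(\hat z)+N\delta_k+k$.

By the definitions of $\lambda,\gamma,u$, and because $\hat z\in E$,
$$e^{g_k}\big(e^{\epsilon_k}\Phi_-(\hat z)+N\delta_k+k\big)\le e^\lambda\Phi_-(\hat z)+N\gamma+u-k<\Phi_+(\hat z)-k.$$
Summing over all $z$ with $d(z,E)\le k$ proves (5).

Finally, $V_0=\sum_{\sigma\in E}\Phi_+(\sigma)$ and $V_r\le N2^n$. Hence Lemma 13 applies with $\beta=\exp(-\sum_kg_k)$. ∎

Corollary 5 follows by taking $r=\#\{k:\epsilon_k<\lambda\}$ and $g_k=\lambda-\epsilon_k$. Corollary 6 follows by taking $g_k=\eta$.

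### A.3 Proof of Theorem 7

Fix a test system, and take $\gamma=0$ and $u=40B/\lambda$. Put $\theta=\lambda/8$ and $R=B/\theta$, so that $\kappa:=\kappa(B)\le\theta/50$. On $F$ define
$$w_i^s=\frac{R\,\phi_i^s}{\Phi_++\Phi_-+R/\theta},\qquad w_i=w_i^++w_i^-,\qquad\psi_i=w_i^+-w_i^-.$$
Since $\Phi_++\Phi_-=\sum_i(\phi_i^++\phi_i^-)$, we have
$$|\psi_i|\le\theta,\qquad\sum_iw_i\le R,\qquad\sum_i\psi_i^2\le\theta R=B.\tag{6}$$

For $1\le k\le4R$, the definition of $\kappa$ gives $\min\{\epsilon_k,1\}\le\kappa\max\{1,k/B\}\le4\kappa/\theta\le0.08$. Therefore
$$\epsilon_k\le0.08,\qquad5\epsilon_kR\le\max\{B,k\}/10.\tag{7}$$
If $d(\sigma,\tau)=k\le4R$, the numerator and denominator of $w_i^s$ each change by a factor at most $e^{\epsilon_k}$. Hence
$$|\psi_i(\sigma)-\psi_i(\tau)|\le(e^{2\epsilon_k}-1)\,w_i(\sigma)\le\tfrac52\epsilon_kw_i(\sigma).\tag{8}$$

*Step 1: an exponential moment.* We show that
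$$Q:=2^{-n}\sum_{\sigma\in F}\prod_i\big(1+\sigma_i\psi_i(\sigma)\big)\le8e^{B/10}.\tag{9}$$
This step uses the fixed-point device credited in Section 1.1. Here the weights are self-normalized and the count is restricted to a small ball, because (8) is available only locally.

Let $\xi_1,\dots,\xi_n$ be independent and uniform on $[-1,1]$. Call $\sigma\in F$ *fixed* if $\sigma_i=\operatorname{sign}(\xi_i+\psi_i(\sigma))$ for all $i$. Then $Q=\sum_{\sigma\in F}\mathbb P(\sigma\text{ is fixed})$. Let $Z$ count the fixed points within distance $2R$ of $\operatorname{sign}(\xi)$.

Condition on a given $\sigma$ being fixed. The $\xi_i$ remain independent, each uniform on an interval of length $1+\sigma_i\psi_i(\sigma)\ge1/2$. The event $\operatorname{sign}(\xi_i)\ne\sigma_i$ has conditional probability
$$\frac{(\sigma_i\psi_i(\sigma))_+}{1+\sigma_i\psi_i(\sigma)}\le w_i(\sigma).$$
By (6) and Markov's inequality, $\sigma$ is counted with conditional probability at least $1/2$. Thus $\mathbb EZ\ge Q/2$.

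Two distinct counted points $\sigma,\tau$ differ on a set $J$ of size $k\le4R$. For each $i\in J$, the number $-\xi_i$ lies between $\psi_i(\sigma)$ and $\psi_i(\tau)$. By (8), this has conditional probability at most $\prod_{i\in J}5\epsilon_kw_i(\sigma)$, given that $\sigma$ is fixed. Also $\sum_{|J|=k}\prod_{i\in J}w_i(\sigma)\le R^k/k!$. Using (7),
$$\mathbb EZ^2\le Q\sum_{k\ge0}\frac{(\max\{B,k\}/10)^k}{k!}\le Q\Big(e^{B/10}+\sum_{k\ge1}(e/10)^k\Big)\le2e^{B/10}Q.$$
Combining this with $(Q/2)^2\le(\mathbb EZ)^2\le\mathbb EZ^2$ proves (9).

*Step 2: the size of $E$.* We have
$$\sum_i\sigma_i\psi_i=\frac{R(\Phi_+-\Phi_-)}{\Phi_++\Phi_-+R/\theta}.$$
If this is at most $3B=3\theta R$, then $\Phi_+-\Phi_-\le3\theta(\Phi_++\Phi_-)+3R$. Since $3\theta=3\lambda/8\le3/8$, it follows that
$$\Phi_+\le\frac{1+3\theta}{1-3\theta}\,\Phi_-+\frac{3R}{1-3\theta}\le e^\lambda\Phi_-+u.$$
So every $\sigma\in E$ has $\sum_i\sigma_i\psi_i(\sigma)>3B$.

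Now use (6) and the inequality $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. They show that the product in (9) exceeds $e^{2B}$ on $E$. As $B\ge3$,
$$2^{-n}|E|\le8e^{B/10-2B}\le e^{-B}.$$
Since $\Phi_+\le N$, Lemma 13 applies with $\beta=e^{-B}$. ∎

### A.4 Proof of Theorem 9

The next lemma combines the Poisson representation of a channel (Li and El Gamal, 2018) with the margin argument used in exponential-shift clustering (Miller et al., 2013).

**Lemma 14.** *Let $\nu(c\mid v)$ be a channel from $\{0,1\}$ to $\{0,1\}$ with positive entries and log odds ratio*
$$\Lambda=\log\frac{\nu(1\mid1)\,\nu(0\mid0)}{\nu(0\mid1)\,\nu(1\mid0)}>0.$$
*Let $r_1,\dots,r_L\ge0$ and $K\ge1$ be integers, and put $m=\Lambda\sum_jr_j$. There are random functions $T_0:\{0,1\}^n\to\{0,\dots,K\}$ and $C^1,\dots,C^L:\{0,1\}^n\to\{0,1\}^n$ with the following properties.*

*(i) If $T_0(x)=T_0(x')$ and $d(x,x')\le2r_j$, then $C^j(x)=C^j(x')$.*

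*(ii) For each fixed $x$, the event $T_0(x)\ne0$ has probability $p=1-(1-e^{-m})^K$. Given this event, the bits $C^j_i(x)$ are independent with laws $\nu(\cdot\mid x_i)$.*

*Proof.* A *race* consists of independent rate-one Poisson processes on $(0,\infty)$, one for each $c\in\{0,1\}^n$. Given $x$, divide the points of process $c$ by $\nu(c\mid x)=\prod_i\nu(c_i\mid x_i)$. The union of the rescaled processes is a rate-one Poisson process. Its labels are independent with law $\nu(\cdot\mid x)$, and are independent of its arrival times $s_1<s_2<\cdots$.

Call the first label the *winner*. Say that $x$ is *$r$-clear* if $s_1/s_2<e^{-\Lambda r}$. The ratio $s_1/s_2$ is uniform on $(0,1)$, so this event has probability $e^{-\Lambda r}$ and is independent of the winner.

Suppose $x$ and $x'$ are both $r$-clear, with different winners $c$ and $c'$. Let $e_c$ and $e_{c'}$ be the first points of the two unscaled processes. Then
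$$e^{\Lambda r}\frac{e_c}{\nu(c\mid x)}<\frac{e_{c'}}{\nu(c'\mid x)},\qquad e^{\Lambda r}\frac{e_{c'}}{\nu(c'\mid x')}<\frac{e_c}{\nu(c\mid x')}.$$
Multiplying these inequalities and taking logarithms gives
$$2\Lambda r<\log\frac{\nu(c\mid x)\,\nu(c'\mid x')}{\nu(c'\mid x)\,\nu(c\mid x')}=\Lambda\sum_i(c_i-c_i')(x_i-x_i')\le\Lambda\,d(x,x').$$
Thus $r$-clear points within distance $2r$ have the same winner.

A *round* consists of $L$ independent races. It succeeds at $x$ if $x$ is $r_j$-clear in race $j$ for every $j$, which has probability $e^{-m}$. Run $K$ independent rounds. Let $T_0(x)$ be the first round that succeeds at $x$, and let $C^j(x)$ be its winners. If no round succeeds, set $T_0(x)=0$ and $C^j(x)=0$. Both properties follow. ∎

*Common setup.* Take $K=\lfloor e^b/2\rfloor-1$, which is at least $e^b/6$. Let
$$T(x)=\big(T_0(x),\ |x|\bmod2\big).$$
Then $T$ has at most $e^b$ values, and $p\ge\frac12\min\{1,Ke^{-m}\}\ge\frac1{12}\min\{1,e^{b-m}\}$.

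The mechanism aimed at person $i$ outputs one bit, equal to 1 with a probability $h_i(x)\le1/2$ specified below. For $0<h'\le h\le1/2$ we have $(1-h')/(1-h)\le h/h'$. It therefore suffices to check the profile for the output 1.

Let $\pi_v$ be the expectation of $h_i(x)$ over the races, given $T_0(x)\ne0$, for an $x$ with $x_i=v$. In each case it depends only on $v$. Use the event that the first candidate is 1, the second is 0, $T_0\ne0$, and the output is 1. Its expected difference in Definition 2, at level $\ell$, is $\frac p4(\pi_1-e^\ell\pi_0)$.

Average over $i$ and fix a realization of the races that attains at least the mean. Whenever $\pi_1\ge e^\ell\pi_0$, this gives a deterministic invariant with
$$\overline\Delta(\ell)\ge\tfrac1{48}\min\{1,e^{b-m}\}\,(\pi_1-e^\ell\pi_0).\tag{10}$$

*Part (a).* Put
$$L=\lfloor\sqrt\lambda\rfloor,\qquad\Lambda=\frac{\lambda}{L+1},\qquad r_j=\#\{k:\epsilon_k<j\Lambda\}.$$
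Then
$$m=\sum_k\Lambda\,\#\{1\le j\le L:j\Lambda>\epsilon_k\}\le\sum_k\big((L+1)\Lambda-\epsilon_k\big)_+=W(\lambda).$$
Take $\nu(1\mid1)=1/2$ and $\nu(1\mid0)=1/(1+e^\Lambda)$, and set
$$h_i(x)=\tfrac12\exp\Big(-\Lambda\sum_{j=1}^L\big(1-C_i^j(x)\big)\Big).$$

Consider two databases with the same invariant at distance at most $2k$. By (i), $C^j$ can differ between them only if $k>r_j$, that is, only if $j\Lambda\le\epsilon_k$. At most $\epsilon_k/\Lambda$ indices $j$ qualify, so the mechanism has the required profile.

By (ii),
$$\pi_1=\frac12\Big(\frac{1+e^{-\Lambda}}2\Big)^L\ge2^{-L-1},\qquad\pi_0=\frac12\Big(\frac{2}{1+e^\Lambda}\Big)^L.$$
Since $L,\Lambda\le\sqrt\lambda$ and $\lambda\ge9$,
$$\log\frac{\pi_1}{\pi_0}=2L\log\cosh\frac\Lambda2\ge\lambda-\Lambda-L\log4\ge\lambda-3\sqrt\lambda+\log2.$$
At $\ell=\lambda-3\sqrt\lambda$ we get $\pi_1-e^\ell\pi_0\ge2^{-L-2}$, and (10) proves (a).

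*Part (b).* Take $L=1$, $r_1=r$ and $\Lambda=\lambda-\epsilon+1/r$, so that $m=W(\lambda)+1$. Let the odds of $c=1$ be $1/(2r)$ when $v=1$ and $e^{-\Lambda}/(2r)$ when $v=0$. Set
$$h_i(x)=\tfrac12\,C_i^1(x)\,e^{-\epsilon(1-x_i)}.$$
By (i), this mechanism is $\epsilon$-Semi-DP at radius $2r$. Moreover,
$$\pi_1=\frac1{4r+2},\qquad e^\lambda\pi_0\le\frac{e^{-1/r}}{4r}\le\frac1{4r+4}.$$
The difference is at least $1/(24r^2)$. Since $48\cdot24\,e<3200$, inequality (10) proves (b).

When $\epsilon=0$, all these mechanisms are post-processings of $x\mapsto C^1(x)$. That single mechanism is $0$-Semi-DP at radius $2r$.

*Part (c).* Write $\kappa=\kappa(B)$, and let $k$ attain the maximum that defines it. Put $\Lambda=\min\{B/k,1\}$ and $\Lambda'=\min\{\epsilon_k,1\}$, so that $\kappa=\Lambda\Lambda'$. Take $L=1$ and $r_1=k-1$, which gives $m\le B$. Use the channel from part (a), and set
$$h_i(x)=\tfrac12\exp\big(-\Lambda'(1-C_i^1(x))\big).$$
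For databases with the same invariant, $h_i$ is unchanged up to distance $2(k-1)$. At larger distances it changes by a factor at most $e^{\epsilon_k}$. So the profile holds.

Since $\Lambda,\Lambda'\le1$,
$$\pi_1-\pi_0=\tfrac14\tanh(\Lambda/2)\,(1-e^{-\Lambda'})\ge\kappa/14.$$
Also $(e^{\kappa/16}-1)\pi_0\le\kappa/31$. Hence $\pi_1-e^{\kappa/16}\pi_0\ge\kappa/26$, and (10) proves (c).

*Extension for the linear profile.* Because $T$ includes the parity, all distances within $\mathcal D_t$ are even. So in (a) and (c), $\log h_i$ is $\epsilon$-Lipschitz on $\mathcal D_t$. The function
$$y\mapsto\max_{x\in\mathcal D_t}h_i(x)\,e^{-\epsilon d(x,y)}$$
agrees with $h_i$ on $\mathcal D_t$, is at most $1/2$, and has an $\epsilon$-Lipschitz logarithm on $\{0,1\}^n$. It defines the required $\epsilon$-DP mechanism. ∎

### A.5 Proof of Corollary 10

For $\epsilon_k=2k\epsilon$, comparison with an integral gives
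$$\frac{(\lambda-2\epsilon)_+^2}{4\epsilon}\le W(\lambda)\le\frac{\lambda^2}{4\epsilon}.$$
Part (a) follows from Corollary 5. Part (b) is Theorem 4 with $r=\lceil B\rceil$ and all $g_k=1$. We also have $\min\{\epsilon B,1\}\le\kappa(B)\le2\epsilon B$, where the lower bound uses $k=\lfloor B\rfloor$. So part (c) follows from Theorem 7.

For the sharpness of (a), let $\ell$ be large and take $\epsilon=1$, $b=\ell^2/4$ and $\delta=2^{-\sqrt\ell}/400$. Theorem 9(a) gives average risk at least $2\delta$ at level $\ell-3\sqrt\ell$, for every $n$. As $\ell\to\infty$, this level is $(2-o(1))\sqrt{\epsilon B}$.

For the sharpness of (c), fix $\epsilon b\in(0,1]$, take $\delta=\epsilon b/2600$, and let $b\to\infty$, so that $B/b\to1$. Apply Theorem 9(c) with $b$ in place of $B$. It gives average risk at least $2\delta$ at level $\epsilon b/16$, for every $n$. ∎

### A.6 Proof of Proposition 11

Let $S$ be a set of $k$ people, and let $M_S$ collect independent runs of $M_i(X)$ for $i\in S$. Independence of the records gives
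$$\sum_{i\in S}I(X_i;T,M_i)\le I(X_S;T,M_S)\le b+I(X_S;M_S)\le b+\sum_{j\in S}I(X_j;M_S\mid X_{-j}).$$
On neighboring databases, the laws of $M_S$ have Kullback–Leibler divergence at most $k\rho$. By convexity, each term in the last sum is at most $k\rho$. Divide by $k$ and average over $S$. ∎

### A.7 Proof of Corollary 12

Suppose the claim fails. Then some set $S$ of $N=\lceil4r/\delta\rceil$ people has all its risks above $2\delta$.

Condition on the records outside $S$. The prior remains a product, and $T$ takes at most $(N+1)^q\le(6r/\delta)^q$ values on its support. By Proposition 8(b), Corollary 6 applies with $b=q\log(6r/\delta)$. Here $e^{b-r\eta}\le\delta$ and $r(1+e^\eta)\le4r$. So the conditional risks in $S$ sum to at most $4r+N\delta\le2N\delta$.

For a fixed mechanism and event, the difference in Definition 2 is the average of its conditional versions. The unconditional risks in $S$ therefore also sum to at most $2N\delta$, a contradiction. ∎

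## References

Abowd, J. M., et al. (2022). The 2020 Census Disclosure Avoidance System TopDown Algorithm. *Harvard Data Science Review*.

Ashmead, R., Kifer, D., Leclerc, P., Machanavajjhala, A., and Sexton, W. (2019). Effective privacy after adjusting for invariants with applications to the 2020 Census. Technical report, US Census Bureau.

Awan, J., and Vadhan, S. (2023). Canonical noise distributions and private hypothesis tests. *Annals of Statistics*.

Bailie, J., Gong, R., and Meng, X.-L. (2025). Differential privacy meets invariant statistics: Some conundrums in quantifying trade-offs. arXiv:2504.15246.

Bhaskar, R., Bhowmick, A., Goyal, V., Laxman, S., and Thakurta, A. (2011). Noiseless database privacy. *ASIACRYPT*.

Bousquet, O., Klochkov, Y., and Zhivotovskiy, N. (2020). Sharper bounds for uniformly stable algorithms. *COLT*.

Bun, M., and Steinke, T. (2016). Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*.

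Cho, Y. H., and Awan, J. (2024). Formal privacy guarantees with invariant statistics. arXiv:2410.17468.

Desfontaines, D., et al. (2019). Differential privacy with partial knowledge. arXiv:1905.00650.

Dwork, C., and Feldman, V. (2018). Privacy-preserving prediction. *COLT*.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., and Roth, A. (2015). Generalization in adaptive data analysis and holdout reuse. *NeurIPS*.

Dwork, C., McSherry, F., Nissim, K., and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.

Feldman, V., and Vondrák, J. (2019). High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. *COLT*.

Gao, J., Gong, R., and Yu, F.-Y. (2022). Subspace differential privacy. *AAAI*.

Gong, R., and Meng, X.-L. (2020). Congenial differential privacy under mandated disclosure. *FODS*.

He, X., Machanavajjhala, A., and Ding, B. (2014). Blowfish privacy: Tuning privacy-utility trade-offs using policies. *SIGMOD*.

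Kifer, D., et al. (2022). Bayesian and frequentist semantics for common variations of differential privacy: Applications to the 2020 Census. arXiv:2209.03310.

Kifer, D., and Machanavajjhala, A. (2011). No free lunch in data privacy. *SIGMOD*.

Kifer, D., and Machanavajjhala, A. (2014). Pufferfish: A framework for mathematical privacy definitions. *ACM Transactions on Database Systems*.

Lafferty, R., and Roy, A. (2026). A maximum entropy implementation of differential privacy under linear invariants. arXiv:2607.22450.

Li, C. T., and El Gamal, A. (2018). Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*.

Ligett, K., Peale, C., and Reingold, O. (2020). Bounded-leakage differential privacy. *FORC*.

Miller, G. L., Peng, R., and Xu, S. C. (2013). Parallel graph decompositions using random shifts. *SPAA*.

Nguyen-Cung, T., and Nguyen, B. T. (2026). Logarithmic-free moment and generalization bounds for uniformly stable algorithms. Preprint. Cited from memory; no proof here depends on it.

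Rogers, R., Roth, A., Smith, A., and Thakkar, O. (2016). Max-information, differential privacy, and post-selection hypothesis testing. *FOCS*.

Seeman, J., Reimherr, M., and Slavković, A. (2022). Formal privacy for partially private data. Preprint.

Steinke, T., and Zakynthinou, L. (2020). Reasoning about generalization via conditional mutual information. *COLT*.
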